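# Locally finite perimeter of the optimal phases for the planar $p$-Laplacian energy with a nondegenerate positive source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two materials are mixed in a bounded Lipschitz domain of the plane so as to maximize the energy of a $p$-Laplacian problem, $1<p<\infty$. A relaxed optimal design consists of two pure phases and a composite region. We assume that the source $f$ is positive and $C^2$, and that the optimal flux satisfies $\sigma\cdot\nabla f<f^2$ where $|\sigma|$ takes the value at which mixing is possible. This inequality is automatic for constant $f$. We prove that the three regions have locally finite perimeter. We also show that the solution is unique, and that the optimal proportion and the gradient of the state have locally bounded variation. In a convex polygon, if the inequality holds up to the boundary, the variation is bounded globally. An example shows that the strict inequality cannot be replaced by a nonstrict one.

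**Key words.** optimal design, two-phase material, $p$-Laplacian operator, free boundary, finite perimeter, bounded variation

**AMS subject classifications.** 49N60, 35R35, 35J70, 49J20

## 1. Introduction

This paper concerns the geometry of the solutions of an optimal design problem. Two materials with diffusion constants $\lambda_1<\lambda_2$ fill a bounded domain $\Omega\subset\mathbb R^2$, and the first may occupy an area of at most $\kappa\in(0,|\Omega|)$. One looks for the arrangement $\lambda(x)\in\{\lambda_1,\lambda_2\}$ which maximizes the energy of the solution of
$$-\operatorname{div}\big(\lambda(x)|\nabla u|^{p-2}\nabla u\big)=\lambda_2f,\qquad u\in W^{1,p}_0(\Omega).$$
For constant $f$, this is the design of the cross section of a bar under torsion. An optimal arrangement usually fails to exist. The relaxed problem, found in [19] for $p=2$ and in [6] for $1<p<\infty$, is
$$\min\left\{\frac1p\int_\Omega\frac{|\nabla u|^p}{(1+c\theta)^{p-1}}dx-\int_\Omega fu\,dx:\ u\in W_0^{1,p}(\Omega),\ 0\le\theta\le1,\ \int_\Omega\theta\,dx\le\kappa\right\},\tag{1.1}$$
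with $c=(\lambda_2/\lambda_1)^{1/(p-1)}-1$. A solution divides $\Omega$ into the pure phases $\{\theta=0\}$ and $\{\theta=1\}$ and the composite region $\{0<\theta<1\}$.

In the computations of [11], [13], these regions appear to be separated by curves. The known regularity theory controls the flux, but says little about the regions. For smooth data, $u$ is Lipschitz, the flux is in $H^1$, and $\theta$ has a derivative in $L^2$ along the level lines of $u$ ([5], [6], [13]). Continuity of the flux for planar degenerate equations with constant source is studied in [16]. Uniqueness for sources with small gradient is proved in [17]; see also [2], [13]. The gradient regularity theory of [9], [14] requires strict convexity or strict monotonicity, which fails here.

Casado-Díaz, Conca, and Vásquez-Varas [7] obtained a finite element error estimate assuming that $\theta$ and $\nabla u$ have bounded variation, and left this assumption open. Even bounded variation would not show that the interfaces have finite length. It controls the perimeter of $\{\theta>k\}$ for almost every $k$, whereas the interfaces correspond to the extreme values of $\theta$.

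We address both questions for every $p\in(1,\infty)$ and every positive $C^2$ source which satisfies the nondegeneracy condition (3.1) below. Constant sources are included. Our main result is that the three regions have locally finite perimeter. We also prove that $\theta$ and $\nabla u$ have locally bounded variation. In convex polygons, with (3.1) imposed up to the boundary, we establish the full assumption of [7]. We know of no published proof of these regularity properties, even for $p=2$ and $f=1$.

No argument confined to a small ball can give these results (Example 6.2). In coordinates $s$ along the level lines and $t=u$, the function $w=1/|\nabla u|$ satisfies an equation modeled on
$$w_{ss}+(\beta w_t)_t+w=0,$$
where $\beta$ vanishes in the composite region. It is natural to estimate $w_t$ in $L^1$ by Kato's inequality [12], as for degenerate parabolic equations [22]. However, the last term has the wrong sign on long level lines. We overcome this by showing that the nodal curves of $w_t$ can be sorted into families of short extent in $s$, and by treating each family separately.

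The perimeter bound then exploits the positivity of that same term, as is done for the obstacle problem ([3], [4]). Here the gradient of the unknown need not vanish on the free boundary, and a further argument is needed to handle the curvature of its level sets.

Section 2 collects the known results that we use, and section 3 states the theorems. Section 4 contains the estimate based on nodal curves. The theorems are proved in section 5, and section 6 gives two examples.

## 2. Previous results

Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz open set, $1<p<\infty$, $c>0$, $0<\kappa<|\Omega|$, and
$$f\in C^2(\mathbb R^2),\qquad f>0\ \text{ in }\overline\Omega .$$
For $\mu>0$ we define
$$g(q)=\begin{cases}q^{p-1}&0\le q\le\mu,\\ \mu^{p-1}&\mu\le q\le(1+c)\mu,\\ (q/(1+c))^{p-1}&q\ge(1+c)\mu,\end{cases}\qquad F(\xi)=\int_0^{|\xi|}g(q)\,dq .$$

**Proposition 2.1** ([6, Theorem 3.1]). *A pair $(\hat\theta,\hat u)$ solves (1.1) if and only if, for some $\mu>0$, the function $\hat u$ solves*
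$$\min_{u\in W_0^{1,p}(\Omega)}\int_\Omega\big(F(\nabla u)-fu\big)\,dx\tag{2.1}$$
*and*
$$\hat\theta=\max\Big\{0,\min\Big\{1,\frac1c\Big(\frac{|\nabla\hat u|}{\mu}-1\Big)\Big\}\Big\},\qquad\int_\Omega\hat\theta\,dx=\kappa.\tag{2.2}$$

The statement in [6] also allows $\mu=0$. That case requires a solution of a $p$-Laplace equation with source $f$ to have zero gradient on a set of positive measure, which is impossible for $f>0$ [18].

We fix the multiplier $\mu$ of one solution. Since (1.1) is convex, it is a multiplier for every solution. Problem (2.1) is convex and $F$ is $C^1$, so all its minimizers have the same flux $\hat\sigma=DF(\nabla\hat u)$. We set
$$K=\{|\hat\sigma|=\mu^{p-1}\}.$$
The gradients of two minimizers agree a.e. outside $K$. In $K$ they are bounded positive multiples of $\hat\sigma$.

**Theorem 2.1** ([7, Theorem 3.2]). *Let $\Omega$ be a polygon, and suppose that a solution of (1.1) satisfies*
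$$\hat\theta\in BV(\Omega),\qquad\hat u\in W^{1,\infty}(\Omega),\qquad\nabla\hat u\in BV(\Omega)^2.\tag{2.3}$$
*Discretize $\theta$ and $u$ by $P_0$ and $P_1$ elements on regular triangulations of diameter $h$. Then the discrete and exact minimum values differ by at most $Ch$.*

For the properties of $BV$ functions and sets of finite perimeter we refer to [1].

## 3. Main results

We call $\Omega$ a *curvilinear polygon* if its boundary consists of finitely many compact $C^\infty$ arcs which meet at interior angles in $(0,\pi)$. Smooth domains and convex polygons are included. We denote by $H$ the curvature of the arcs, taken positive for a disc.

The following auxiliary result gives a pointwise meaning to our hypotheses.

**Proposition 3.1.** *The flux $\hat\sigma$ is continuous in $\Omega$. If $\Omega$ is a curvilinear polygon, it is continuous in $\overline\Omega$ and vanishes at the corners.*

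The nondegeneracy condition is
$$\hat\sigma\cdot\nabla f<f^2\quad\text{at every point where }|\hat\sigma|=\mu^{p-1}.\tag{3.1}$$
It holds whenever $\mu^{p-1}|\nabla f|<f^2$, and in particular when $f$ is constant.

**Theorem 3.1.** *Under the assumptions of section 2, suppose that (3.1) holds in $\Omega$. Then (1.1) has a unique solution $(\hat\theta,\hat u)$, and:*

1. *$\hat\theta\in BV_{loc}(\Omega)$ and $\nabla\hat u\in BV_{loc}(\Omega)^2$.*
2. *The sets $\{\hat\theta=0\}$, $\{0<\hat\theta<1\}$, and $\{\hat\theta=1\}$ have locally finite perimeter in $\Omega$.*
3. *Up to null sets, they agree with $\{|\hat\sigma|<\mu^{p-1}\}$, $K$, and $\{|\hat\sigma|>\mu^{p-1}\}$, respectively.*

**Theorem 3.2.** *Suppose in addition that $\Omega$ is a curvilinear polygon, that (3.1) holds in $\overline\Omega$, and that*
$$\mu^{p-1}H\ne f\quad\text{at every point of }\partial\Omega\text{ where }|\hat\sigma|=\mu^{p-1}.\tag{3.2}$$
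*Then the solution satisfies (2.3).*

Condition (3.2) is automatic on straight sides. Therefore we have the following.

**Corollary 3.1.** *Let $\Omega$ be a convex polygon and $f$ a positive constant. Then (2.3) and the error estimate of Theorem 2.1 hold for all $p$, $c$, and $\kappa$.*

*Remark 3.1.* The space $BV$ cannot be replaced by $W^{1,1}$. For a disc and $f=1$, the function $\hat\theta$ is the characteristic function of an annulus. Statements 1 and 2 can both fail if equality is allowed in (3.1); see Example 6.1.

*Remark 3.2.* The uniqueness statement overlaps with [17]. We prove it because it identifies the limit of our approximations. We do not prove the perimeter bound up to $\partial\Omega$, and we do not know whether (3.2) is necessary. The method is two-dimensional.

## 4. A linear estimate in a thin strip

Fix $C_0\ge2$. Let $I$ be a circle or a compact interval, of length $\ell\in[3/C_0,C_0]$. Let $T=[-\delta,\delta]$ or $T=[0,\delta]$, with $\delta\le1$. Consider smooth positive functions $J,\beta,V$ of $(s,t)\in I\times T$, with $J(\cdot,0)=1$, and put $m=-J_t/J$. We study the equation
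$$P_s+y_t-2my+Vv=0,\qquad\text{where } P=v_s/J,\quad z=v_t,\quad y=\beta z.\tag{4.1}$$
We assume that it has a smooth solution $W$ and that
$$\beta,|m|\le C_0,\qquad C_0^{-1}\le V,W\le C_0,\qquad\int_{I\times T}\big(m_s^2+\beta m_t^2+V_t^2+W_s^2+\beta W_t^2\big)\le C_0.\tag{4.2}$$
If $I$ is an interval, we also assume that
$$\beta\ge1/C_0\quad\text{when }\operatorname{dist}(s,\partial I)\le1/C_0.\tag{4.3}$$
Unless stated otherwise, constants in this section depend only on $C_0$. In particular, they do not depend on $\min\beta$.

**Proposition 4.1.** *If $T=[0,\delta]$, assume that $W_t$ does not vanish on $\{t=0\}$. There is $\delta_0>0$ such that, for $\delta\le\delta_0$,*
$$\int_{I\times(T\cap[-\delta/2,\delta/2])}|W_t|\le C\delta^{-2}.$$

Put $V_0=V(\cdot,0)$. Integrating in $t$ and using (4.2), we get $1/C\le J\le C$, $|J-1|\le C\delta$, and
$$\big\|\sup_t(|J_s|+|V-V_0/J|)\big\|_{L^2(I)}\le C\delta^{1/2}.\tag{4.4}$$
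Differentiate (4.1) in $t$, use $P_t=z_s/J+mP$, and eliminate $mP_s$ by (4.1). This gives
$$(z_s/J)_s+(y_t-3my)_t+Vz=R,\qquad R=(mV-V_t)v-m_sP-(m_t+2m^2)y.\tag{4.5}$$

Let $I'=I$ if $I$ is a circle. Otherwise, let $I'$ be $I$ without its two end segments of length $1/(2C_0)$. For a function $v$ on a substrip $Q=I\times[t_-,t_+]$, define
$$M(v)=\Big\|\int_{t_-}^{t_+}|z|\,dt\Big\|_{L^2(I)},\qquad E(v)^2=\int_Q(v_s^2+\beta z^2),\qquad b(v)=\sum_\pm\int_{I'}|y(s,t_\pm)|\,ds.$$

**Lemma 4.1.** *Let $\Lambda=C_0^2+1$. There are $\epsilon_0,C_*>0$ with the following property. Let $v\in H^1(Q)$ solve (4.1), be smooth on $I'\times[t_-,t_+]$, and satisfy*
$$\tfrac12\le v\le\Lambda,\qquad\delta^{1/2}(1+M(v))+E(v)+b(v)\le\epsilon_0.\tag{4.6}$$
*Let $\eta:[t_-,t_+]\to[0,1]$ be smooth, with $\int|\eta'|\le2$. At each endpoint $t_\pm$, assume either that $\eta=0$ nearby, or that $\eta=1$ nearby and $z\neq0$ on $I'\times\{t_\pm\}$. Then*
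$$\Big\|\int\eta|z|\,dt\Big\|_{L^2(I)}\le C_*B,\qquad B=1+\int_{I'\times[t_-,t_+]}(|\eta'|+|\eta''|)|y|.$$

*Proof. Step 1: Windows.* Identify $I$ with $[0,\ell]$. If $I$ is a circle, extend all functions periodically. Otherwise, extend $V_0$ by constants.

Let $Ae^{i\phi}$, with $\phi(0)=0$, be the solution of $\psi''+V_0\psi=0$ with $\psi(0)=1$ and $\psi'(0)=i$. Then $\phi'=A^{-2}$. By Sturm's comparison theorem, the interval where $-3\pi\le\phi\le\phi(\ell)+3\pi$ has length at most $C$. Hence $1/C_1\le A\le C_1$ there.

Fix $\omega\in(0,\pi/4)$ with $4\Lambda C_1^2\sin\omega=1$. Define $l_j<d_j<r_j$ by
$$\phi(l_j)=-\pi+j\omega,\qquad\phi(d_j)=\phi(l_j)+\frac\pi2-\omega,\qquad\phi(r_j)=\phi(l_j)+\pi-2\omega .$$
Here $0\le j\le n$, where $n\le C$ is the first index with $l_n>\ell$. Note that $r_0<0$. We call $[l_j,r_j]\times[t_-,t_+]$ the $j$th *window*.

We work in a rectangle $Q_*=[s_-,s_+]\times[t_-,t_+]$. In the periodic case, take $s_-=l_0-1$ and $s_+=r_n+1$. In the other case, (4.3) and (4.6) already give the desired estimate in the two end zones. We choose $s_\pm\in I'$ in these zones, different from all the $l_j,d_j,r_j$, with
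$$\int|z(s_\pm,t)|\,dt\le C.\tag{4.7}$$

We may assume that $0$ is a regular value of $z$ in $Q_*$, on its sides, and on the lines $s=l_j,d_j,r_j$, and that $z\ne0$ where these lines and sides meet. Indeed, by Sard's theorem this holds for $v+\gamma t$ for almost every $\gamma$. The additional errors in (4.1) and (4.5) tend uniformly to zero with $\gamma$, since the coefficients are smooth. The nodal set $N=\{z=0\}$ then consists of finitely many disjoint smooth arcs and closed curves.

*Step 2: An identity for part of the nodal set.* Consider a subrectangle of $Q_*$ between two of the above vertical lines or sides. Let $\Gamma$ be a union of components of the part of $N$ in this subrectangle. We call a function $S$ with values in $\{0,1\}$ *admissible with jump set $\Gamma$* if:

- it is locally constant off $\Gamma$;
- it equals $\mathbf 1_{\{z>0\}}$ near $\Gamma$;
- it is constant on each horizontal side where $\eta=1$.

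With brackets denoting the difference of the values at $t_+$ and $t_-$, set
$$Z_S(s)=\int\frac{\eta Sz}{J}\,dt-\Big[\frac{\eta Sv}{J}\Big],\qquad\Pi_S(s)=\int\frac{\eta Sz_s}{J}\,dt-[\eta SP].$$
Since $z=y=0$ on $\Gamma$, equation (4.5) gives
$$(Sz_s/J)_s+\big(S(y_t-3my)\big)_t=S(R-Vz)+\frac{z_s^2/J+\beta z_t^2}{|\nabla z|}\,\mathcal H^1\llcorner\Gamma .$$
Let $k_S\ge0$ be the projection on the $s$-axis of $\eta$ times the last measure. It increases with $\Gamma$. Multiply the identity by $\eta$, integrate in $t$, and use (4.1) on the horizontal sides. We obtain
$$Z_S'=\Pi_S+h_1,\qquad\Pi_S'+V_0Z_S=k_S+h_0,\tag{4.8}$$
where
$$h_1=-\int\frac{\eta SzJ_s}{J^2}\,dt+\Big[\frac{\eta SvJ_s}{J^2}\Big],$$
$$h_0=\int S\Big(\eta R-\eta\Big(V-\frac{V_0}J\Big)z-(\eta''+3m\eta')y\Big)dt+\Big[\eta S\Big(\Big(V-\frac{V_0}J\Big)v+my\Big)\Big].$$
By (4.2), $\|R\|_{L^1}\le C(\delta^{1/2}+E(v))$. With (4.4) and (4.6), this yields
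$$\|h_0\|_{L^1}+\|h_1\|_{L^1}\le C(\epsilon_0+B-1).$$
If $\psi''+V_0\psi=0$, then
$$(\psi\Pi_S-\psi'Z_S)'=\psi(k_S+h_0)-\psi'h_1.\tag{4.9}$$
If $S$ is constant on both horizontal sides, these formulas also hold with $\eta$ and $B$ replaced by $1$.

*Step 3: Nodal arcs which cross a window.* Suppose that the $j$th window lies in $Q_*$, and that a nodal arc $\Gamma$ in it joins its two vertical sides. We claim that $z$ is positive on the lower side of $\Gamma$.

Assume the contrary, and omit the index $j$. The characteristic function $S$ of the part of the window above $\Gamma$ is admissible. Follow $\Gamma$ from its left endpoint until it first meets $\{s=d\}$. Let $S'$ be the characteristic function of the part of $[l,d]\times[t_-,t_+]$ above this subarc. We use Step 2 with $\eta=1$.

The functions
$$\psi_-=A\sin(\phi-\phi(l)),\qquad\psi_+=A\sin(\phi(r)-\phi)$$
are nonnegative on $[l,r]$ and agree at $d$. Since $k_S\ge k_{S'}\ge0$,
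$$0\le\int_l^r\psi_+\,dk_S+\int_l^d(\psi_--\psi_+)\,dk_{S'}.$$
Apply (4.9) to both integrals. The terms containing $\Pi$ vanish or cancel, because $S=S'$ on $\{s=l\}$. What remains is
$$0\le\frac{Z_S(l)}{A(l)}+\frac{Z_S(r)}{A(r)}-2\sin\omega\,\frac{Z_{S'}(d)}{A(d)}+C\epsilon_0 .$$
On each of these three lines the relevant characteristic function has a single jump. Integration by parts in $t$ shows that the corresponding $Z$ equals $-v+O(\delta)$, with $v$ evaluated at the jump. The right-hand side is therefore at most
$$-\frac1{C_1}+2\Lambda C_1\sin\omega+C\epsilon_0=-\frac1{2C_1}+C\epsilon_0.$$
This is a contradiction if $\epsilon_0$ is small.

*Step 4: Sorting the nodal curves.* Put $Q_j=Q_*\cap\{s\le r_j\}$. If $l_j<s_-$, let $\Gamma_j=\emptyset$ and $S_j=0$. Otherwise, let $\Gamma_j$ be the union of the components of $N\cap Q_j$ which meet $\{s\le l_j\}$. Then $\Gamma_{j-1}\subset\Gamma_j$.

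In the second case there is an admissible $S_j$ on $Q_j$, with jump set $\Gamma_j$, which equals $\mathbf 1_{\{z>0\}}$ for $s\le l_j$. To construct it, note that each omitted component divides $Q_j$ into two parts. One of them, which we call its far part, is disjoint from the connected set $\Gamma_j\cup\{s\le l_j\}$. The far parts are nested or disjoint. On each maximal far part, replace $\mathbf 1_{\{z>0\}}$ by the constant value it takes along the other side of the dividing curve.

Write $Z_j,\Pi_j,k_j$ for the quantities associated with $S_j$. We claim that
$$|Z_j(r_j)|\le C,\qquad\Pi_j(r_j)\ge-CB\qquad\text{if }s_-<r_j<s_+.\tag{4.10}$$
We may assume $l_j>s_-$. Every jump of $S_j(r_j,\cdot)$ is the endpoint of a nodal arc which crosses the window. By Step 3, it is a jump from $1$ to $0$ as $t$ increases. Hence there is at most one jump.

If there is one, let $S$ be the characteristic function of the part of the window below the crossing arc. If there is none, let $S$ be the constant $S_j(r_j,\cdot)$. In both cases $S=S_j$ on $\{s=r_j\}$, and $S$ has at most one jump on each vertical side. Integration by parts in $t$ bounds $Z_S(l_j)$ and $Z_S(r_j)$. Formula (4.9) with $\psi_-$, which vanishes at $l_j$ and is at least $1/C$ at $r_j$, then gives $\Pi_S(r_j)\ge-CB$. This proves (4.10).

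*Step 5: Conclusion.* Extend $Z_j$ and $\Pi_j$ by zero for $s>r_j$. The difference $D_j=Z_j-Z_{j-1}$ vanishes outside $I_j=[l_{j-1},r_j]\cap[s_-,s_+]$. It is bounded at the endpoints of $I_j$, by (4.7) and (4.10).

Using (4.8), (4.10), and $k_j\ge k_{j-1}$, we find that inside $I_j$
$$D_j'=(\Pi_j-\Pi_{j-1})+\tilde h_1,\qquad(\Pi_j-\Pi_{j-1})'+V_0D_j\ge\tilde h_0 .$$
Here $\tilde h_0,\tilde h_1$ are measures of mass at most $CB$, whose only possible atom is at $r_{j-1}$.

The increment of $\phi$ on $I_j$ is at most $\pi-\omega$. Thus the Dirichlet Green function of $-d^2/ds^2-V_0$ on $I_j$ is nonnegative and uniformly Lipschitz. Testing with it gives $D_j\le CB$ a.e.

Summing in $j$, we get $Z_n\le CB$ on $I\cap[s_-,s_+]$. There $S_n=\mathbf 1_{\{z>0\}}$, so $\int\eta z_+/J\,dt\le CB$. Since $|\int\eta z/J\,dt|\le C$ by integration by parts, the lemma follows. ∎

The function $W$ need not satisfy (4.6). We get around this by linearity.

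*Proof of Proposition 4.1.* On a substrip $Q$ of height $h=t_+-t_-$, let $v^0$ solve (4.1) with $v^0=1$ on $\partial Q$. Write $z^0,y^0$ for the associated functions. The positive solution $W$ provides a maximum principle, so $v^0$ exists, is unique, and satisfies $0<v^0\le C_0^2$. It is smooth away from the corners. Since $V>0$, we have $v^0>1$ inside $Q$. Hopf's lemma gives $z^0>0$ on the lower side and $z^0<0$ on the upper side.

Let $\chi(s)\ge0$ be a cutoff which equals $1$ on $I'$ and vanishes near $\partial I$. Test (4.1) first with $v^0-1$ and then with $\chi$. Using the signs just found, we get
$$E(v^0)\le Ch^{1/2},\qquad b(v^0)\le\sum_\pm\int\chi|y^0(s,t_\pm)|\,ds\le Ch.\tag{4.11}$$

For small $\delta_0$, Lemma 4.1 with $\eta=1$ now shows that $M(v^0)\le2C_*$ implies $M(v^0)\le C_*$. The quantity $M(v^0)$ is continuous in $t_+$, as one sees by rescaling to a fixed strip. It tends to zero as $t_+\downarrow t_-$, because $M(v^0)\le(h/\min\beta)^{1/2}E(v^0)$. Hence
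$$M(v^0)\le C_*\quad\text{on every substrip.}\tag{4.12}$$

Kato's inequality for (4.5) reads
$$(|z^0|_s/J)_s+(|y^0|_t-3m|y^0|)_t\ge-V|z^0|-|R|.$$
Test it with $\chi(s)(t-t_-)(t_+-t)$. By (4.4), (4.11), and (4.12), we obtain $(2-Ch)\int_Q\chi|y^0|\le Ch^2$. Thus
$$\int_Q\chi|y^0|\le Ch^2.\tag{4.13}$$

For an interval $\Delta$, put $M_\Delta=\|\int_{\Delta\cap T}|W_t|\,dt\|_{L^2(I)}$, and denote its concentric dilations by $2\Delta$, etc. Suppose that $2\Delta\subset[-\delta,\delta]$ and that $\Delta$ meets the interior of $T$. Choose $t_\pm$ in the two components of $2\Delta\setminus\frac32\Delta$ so that $b(W)\le C/|\Delta|$, and take $\eta=1$ on $\Delta$ and $\eta=0$ near $t_\pm$.

There is one exception. If $T=[0,\delta]$ and $0\in2\Delta$, take $t_-=0$ and $\eta=1$ near $0$. The bound $b(W)\le C/|\Delta|$ still holds: test (4.1) with $\chi$, and use that $W_t$ has a fixed sign on $\{t=0\}$. In all cases $h$ is comparable to $|\Delta|$, and we can arrange $|\eta'|+|\eta''|\le C|\Delta|^{-2}$.

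Consider
$$v=v^0+\lambda W,\qquad|\lambda|=\frac{\epsilon_1}{|\Delta|^{-2}+\delta^{1/2}M_{2\Delta}}.$$
In the exceptional case, choose the sign so that $\lambda W_t>0$ on $\{t=0\}$. For small $\epsilon_1$ and $\delta_0$, estimates (4.11)–(4.13) show that Lemma 4.1 applies to $v$ with $B\le C$. Together with (4.12), it gives $|\lambda|M_\Delta\le C$, that is,
$$M_\Delta\le C|\Delta|^{-2}+C\delta^{1/2}M_{2\Delta}.\tag{4.14}$$

We conclude by a standard absorption argument (cf. [21]). Let $\mathsf S$ be the supremum of $|\Delta|^2M_\Delta$ over the intervals with $2\Delta\subset[-\delta,\delta]$. It is finite because $W$ is smooth. Divide such an interval into four equal parts $\Delta_i$. Then $4\Delta_i\subset2\Delta$, and (4.14) for the $\Delta_i$ gives $\mathsf S\le C+C\delta^{1/2}\mathsf S$. Hence $\mathsf S\le C$ if $\delta_0$ is small. ∎

## 5. Regularity proof

Dividing $u$ by $\mu$ and $f$ by $\mu^{p-1}$, we assume $\mu=1$. Choose smooth functions $g_\varepsilon$, linear near $0$, which equal $g$ on $[\varepsilon,1-\varepsilon]\cup[1+c+\varepsilon,\infty)$ and satisfy
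$$C^{-1}\le qg_\varepsilon'/g_\varepsilon\le C\ \text{ on }(0,\tfrac12],\qquad\varepsilon^2\le g_\varepsilon'\le C\ \text{ on }[\tfrac12,2+c].\tag{5.1}$$
Let $F_\varepsilon$ be the corresponding integrand, and let $f_\varepsilon$ be a mollification of $f$.

If $\Omega$ is a curvilinear polygon, round its corners within distance $\varepsilon$. This gives smooth domains $\Omega_\varepsilon\subset\Omega$ with a uniform exterior disc condition. Otherwise, put $\Omega_\varepsilon=\Omega$.

Let $u_\varepsilon$ solve (2.1) with these data, and put $\sigma_\varepsilon=DF_\varepsilon(\nabla u_\varepsilon)$. By [15] and Schauder theory, $u_\varepsilon$ is smooth, up to the boundary in the polygonal case. Comparison with radial solutions in discs bounds $u_\varepsilon$ from above, and locally from below by positive constants. In the polygonal case, radial barriers also bound $|\nabla u_\varepsilon|$ on $\partial\Omega_\varepsilon$ from above, and from below away from the corners. These bounds, and all constants below, are independent of small $\varepsilon$.

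We usually omit $\varepsilon$. Where $\nabla u\ne0$, write
$$\nabla u=q\nu,\qquad\nu=(\cos\alpha,\sin\alpha),\qquad\tau=(-\sin\alpha,\cos\alpha),\qquad g=g_\varepsilon(q).$$
Subscripts $\nu,\tau$ denote directional derivatives. The equations $\operatorname{curl}(q\nu)=0$ and $\operatorname{div}(g\nu)=-f$ become
$$\alpha_\nu=q_\tau/q,\qquad\alpha_\tau=-(g_\nu+f)/g.\tag{5.2}$$
Since $[\partial_\nu,\partial_\tau]=-\alpha_\nu\partial_\nu-\alpha_\tau\partial_\tau$, they imply
$$\partial_\nu\Big(\frac{g_\nu+f}{g}\Big)+\partial_\tau\Big(\frac{q_\tau}q\Big)=|\nabla\alpha|^2.\tag{5.3}$$
On a smooth boundary, $\nu$ is the inner normal and
$$g_\nu=Hg-f.\tag{5.4}$$

**Lemma 5.1.** *Let $\mathcal E=\sum_k\partial_k\sigma\cdot\partial_k\nabla u=g'|\nabla q|^2+gq|\nabla\alpha|^2$. Then $q$ is bounded in $L^\infty$ and $\mathcal E$ in $L^1$ on compact subsets of $\Omega$, and on all of $\Omega_\varepsilon$ in the polygonal case. On the same sets,*
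$$|D^2u|\le C(1+\mathcal E)+|q_\nu|\mathbf 1_{\{1-\varepsilon<q<1+c+\varepsilon\}}\quad\text{a.e.}\tag{5.5}$$

*Proof.* We use Bernstein's method. Let $\zeta$ be a cutoff, or $\zeta=1$ in the polygonal case, and put $e=q/(1+\sup u-u)$. Suppose that $\zeta e$ has an interior maximum at which $\zeta q$ is large. There $g$ is a multiple of $q^{p-1}$, and
$$q_\nu/q=-e+O(1/\zeta),\qquad q_\tau/q=O(1/\zeta),\qquad|\nabla\alpha|=O(q).$$
The second-order conditions bound $\partial_\nu(q_\nu/q)$ and $\partial_\tau(q_\tau/q)$ from above by $Cq/\zeta$. Then (5.3) gives $(p-1)^2e^2\le Cq/\zeta$, so $\zeta q\le C$.

Next, the field $\sum_k\partial_ku\,\partial_k\sigma$ has divergence $\mathcal E-\nabla u\cdot\nabla f$ and modulus at most $C\mathcal E^{1/2}$. Testing with $\zeta^2$ gives the local bound on $\mathcal E$. In the polygonal case, the outer normal component of this field is $q(f-Hg)\le C$, which gives the global bound.

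Where $q\le1/2$, the equation and (5.1) give $f\le C(g/q)|D^2u|$ and $(g/q)|D^2u|^2\le C\mathcal E$. Since $f$ is bounded below, $|D^2u|\le C\mathcal E$ there (compare [8]). Where $q>1/2$, (5.5) follows from (5.2) and the definition of $\mathcal E$. ∎

The next proof combines the classical planar oscillation argument (see [9], [16]) with auxiliary functions of Payne–Philippin type [20].

*Proof of Proposition 3.1.* Fix $x_0\in\Omega$, or $x_0\in\overline\Omega$ in the polygonal case, and a small $\gamma>0$. By Lemma 5.1, $(g-\gamma)_+\nu$ is bounded in $H^1$ near $x_0$. The Courant–Lebesgue lemma gives $r\in(r_0(\gamma),\gamma)$, with $r_0(\gamma)>0$, such that $\sigma$ oscillates by at most $3\gamma$ on $\Sigma=\partial B_r(x_0)\cap\Omega_\varepsilon$. We show that its oscillation in $D=B_r(x_0)\cap\Omega_\varepsilon$ is $o(1)$ as $\gamma\to0$, uniformly for $\varepsilon<r_0(\gamma)$.

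Let $L=\operatorname{div}(D^2F_\varepsilon(\nabla u)\nabla\,\cdot)$ and $\psi=(x-x_0)\cdot\nabla u-u$. For every unit vector $e$,
$$L\partial_eu=-\partial_ef,\qquad L\psi=-f-(x-x_0)\cdot\nabla f\le-1/C\quad\text{in }D.$$
Thus $\partial_eu+C\psi$ attains its minimum on $\partial D$. The oscillation of $\psi$ in $D$ is $O(\gamma)$, so
$$\nabla u(D)\subset\operatorname{conv}\nabla u(\partial D)+B_{C\gamma}.\tag{5.6}$$
If $x_0\in\Omega$, then $\nabla u(\partial D)$ lies within $o(1)$ of a radial segment, possibly $\{0\}$, on which $DF_\varepsilon$ oscillates by $o(1)$. The claim follows from (5.6) and the equicontinuity of the $DF_\varepsilon$.

Now let $x_0\in\partial\Omega$, and put $\Phi=\int_0^qkg_\varepsilon'(k)\,dk$. At an interior maximum of $\Phi+\Lambda u$ with $q>0$, we have $q_\tau=0$ and $g_\nu=-\Lambda$. The left-hand side of (5.3) is then at most $(gf_\nu-\Lambda(\Lambda-f))/g^2$, which is negative for a large constant $\Lambda$. A maximum on $\partial\Omega_\varepsilon$ is excluded by (5.4) and $H\ge-C$. Hence
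$$\sup_D\Phi\le\sup_\Sigma\Phi+C\gamma.\tag{5.7}$$
If $x_0$ is a corner, the directions of $\sigma$ at the two ends of $\Sigma$ differ by an angle bounded below. So $\sigma=O(\gamma)$ on $\Sigma$, and (5.7) gives $\sigma=o(1)$ in $D$.

If $x_0$ is a smooth boundary point, then on $\partial D$ we have $q\ge1/C$, and $\nu$ is within $o(1)$ of the inner normal at $x_0$. By (5.6), the same holds in $D$. Consider $\Phi-\Lambda u-\Lambda'u^2$, with $\gamma$ so small that $2\Lambda'u\le1$ in $D$. For large $\Lambda$, (5.4) excludes a minimum on $\partial\Omega$. At an interior minimum,
$$q_\tau=0,\qquad|g_\nu|\le\Lambda+1,\qquad\partial_\tau q_\tau\ge0,\qquad\partial_\nu g_\nu\ge2\Lambda'q .$$
This contradicts (5.3) for large $\Lambda'$. Thus $\inf_D\Phi\ge\inf_\Sigma\Phi-C\gamma$. Together with (5.7) and $d\Phi=q\,dg$, this proves the claim.

Along a subsequence, $u_\varepsilon$ converges locally uniformly, and weakly in $W_0^{1,p}(\Omega)$, to a minimizer $\bar u$ of (2.1). By the claim, $\sigma_\varepsilon$ converges locally uniformly to a continuous field. In the polygonal case, the convergence is uniform on $\overline{\Omega_\varepsilon}$, and the limit is continuous in $\overline\Omega$ and vanishes at the corners. By the monotonicity of $DF_\varepsilon$, the limit is $DF(\nabla\bar u)=\hat\sigma$. ∎

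We keep this subsequence, and assume (3.1) from now on.

The function $\bar u$ is positive and locally Lipschitz in $\Omega$, and continuous in $\overline\Omega$ [10, Chapter 7]. Near $K$, its gradient has continuous direction and modulus between positive constants. Hence $\bar u$ and a suitable linear function form a bi-Lipschitz chart, and the level lines are $C^1$ curves. For $x_0\in K$, the component $\Gamma(x_0)$ of $K\cap\{\bar u=\bar u(x_0)\}$ containing $x_0$ is compact. It is therefore a point, an arc, or a closed curve.

We next rewrite the regularized equation near $K$. Define
$$X=\frac1q\partial_\nu,\qquad Y=\frac1g\partial_\tau,\qquad m=\frac f{qg},\qquad a=\frac{q^3g'}{g^3},$$
$$U=\frac{f^2-gf_\nu}{qg^3},\qquad W=\frac gq-\int_1^q\frac{g_\varepsilon'(k)}k\,dk,$$
and put $z=XW$, $P=YW$. Note that $dW/dq=-g/q^2$. In a small neighborhood of any compact part of $K$, the functions $q,g,W,U$ lie between positive constants, and $a\le C$. For $U$, this is condition (3.1).

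From (5.2) we obtain
$$[X,Y]=mY,\qquad X\alpha=-P,\qquad Y\alpha=az-f/g^2.\tag{5.8}$$
Apply the commutator identity to $\alpha$, and use $X(f/g^2)=f_\nu/(qg^2)+2maz$. This gives
$$Y^2W+(X-3m)(aXW)+U=0.\tag{5.9}$$
Lemma 5.1 bounds $P^2+az^2$ in $L^1$.

**Lemma 5.2.** *The functions $D^2u_\varepsilon$ are bounded in $L^1_{loc}(\Omega)$. Under the assumptions of Theorem 3.2, they are bounded in $L^1(\Omega_\varepsilon)$.*

*Proof.* By (5.5) and the convergence of $\sigma_\varepsilon$, it suffices to bound $z$ in $L^1$ near each $x_0\in K$. Let $t_0=\bar u(x_0)$. If $\Gamma(x_0)$ is not a closed curve, prolong it slightly along the level line to an arc whose endpoints are outside $K$. In both cases, the resulting curve is the $C^1$ limit of curves $\Gamma_\varepsilon\subset\{u_\varepsilon=t_0\}$.

Parametrize $\Gamma_\varepsilon$ by $s\in I$ as an integral curve of $Y$, and let it flow along $X$ for a time $t$. In these coordinates, (5.8) gives
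$$X=\partial_t,\qquad Y=J^{-1}\partial_s,\qquad J_t=-mJ,\qquad J(\cdot,0)=1 .$$
For a small fixed $\delta$, the Jacobian of the coordinates lies between positive constants on $|t|\le\delta$. The image of $\{|t|\le\delta/2\}$ contains a fixed neighborhood of $x_0$. After multiplication by $J$, equation (5.9) becomes (4.1) with $\beta=Ja$ and $V=JU/W$.

We check (4.2). We have $|Ym|\le C(1+|P|)$ and $|Xm|\le C(1+|z|)$. Moreover, (5.1) gives
$$|W-g/q|\le C|g_\varepsilon(q)-g_\varepsilon(1)|\le Ca^{1/2}.$$
Therefore
$$\Big|X\frac1{qW}\Big|=\frac{|W-g/q|\,|z|}{gW^2}\le Ca^{1/2}|z|.$$
Since $|Xg|\le Ca|z|$ and $X\alpha=-P$, it follows that $V_t^2\le C(1+P^2+az^2)$. Thus (4.2) holds. If $I$ is an interval, (4.3) holds because the endpoints of the arc are outside $K$. Proposition 4.1 now gives the bound.

For a point $x_0\in\partial\Omega$ with $|\hat\sigma(x_0)|=1$, use the component of $\partial\Omega\cap\{|\hat\sigma|=1\}$ through $x_0$, which contains no corner, and take $T=[0,\delta]$. By (3.2) and (5.4), $W_t$ does not vanish on $\{t=0\}$ if the prolongation and $\varepsilon$ are small. Proposition 4.1 applies again. ∎

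We now come to the estimate for the interfaces.

**Lemma 5.3.** *Each $x_0\in K$ has a neighborhood $O\subset\Omega$ and constants $\gamma_0,C>0$ such that*
$$\mathcal H^1(O\cap\{q=k\})\le C$$
*for every regular value $k\notin[1-\varepsilon,1+c+\varepsilon]$ of $q$ with $|g_\varepsilon(k)-1|<\gamma_0$.*

*Proof.* We work in a ball around $x_0$ in which $|g-1|\le\gamma_0$, with $\gamma_0$ small. Fix a nonnegative cutoff $\varphi$ in this ball, equal to $1$ near $x_0$. Put $\Sigma=\{q=k\}$. Let $G=\{q>k\}$ if $k>1+c$, and $G=\{q<k\}$ if $k<1$. Denoting by $W_k$ and $a_k$ the values of $W$ and $a$ on $\Sigma$, we have
$$1/C\le a\le C,\qquad|da/dW|\le C,\qquad|W-W_k|\le C\gamma_0\quad\text{in }G.$$

Replacing $(X,m,a)$ by $(\sqrt{a_k}X,\sqrt{a_k}m,a/a_k)$ preserves (5.9) and the commutator identity. We may thus assume that $a=1$ on $\Sigma$, still writing $z=XW$.

Gradients, divergences, and integrals will refer to the metric in which $X,Y$ are orthonormal. It is uniformly equivalent to the Euclidean metric, and $\operatorname{div}X=-m$, $\operatorname{div}Y=0$. Write
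$$\nabla W=zX+PY=\rho n,\qquad n=\cos\vartheta\,X+\sin\vartheta\,Y.$$
Expressions containing $\vartheta$ are taken to be zero where $\rho=0$. By Lemmas 5.1 and 5.2, $\rho+P^2+a\rho^2$ is bounded in $L^1$.

*Step 1: Kato's inequality for the full gradient.* Put
$$\mathcal Mv=Y^2v+(X-m)(X-4m)(av).$$
Applying $X$ and $Y$ to (5.9) and commuting, we find
$$\mathcal Mz=2mU-XU-(Ym)P-(Xm+2m^2)az,$$
$$\mathcal MP=-YU+3(Ym)az-3(Xm)aP .$$
Both right-hand sides are bounded by $C(1+\rho+P^2+a\rho^2)$. Apply $\mathcal M$ to $(\rho^2+\gamma^2)^{1/2}$ and let $\gamma\to0$. In the sense of distributions, this gives
$$\mathcal M\rho\ge\rho\big(a(X\vartheta)^2+(Y\vartheta)^2\big)-|\mathcal Mz|-|\mathcal MP|.$$

For a fixed smooth cutoff $\zeta(x)$, (5.8) shows that the adjoint satisfies
$$|\mathcal M^*\zeta|=|Y^2\zeta+a(X+3m)X\zeta|\le C(1+a\rho).$$
Hence $\langle\mathcal M\rho,\zeta\rangle\le C$. It follows that $\mathcal M\rho$ is a measure of bounded mass on $\operatorname{supp}\varphi$, and that
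$$\int_{G\cap\operatorname{supp}\varphi}\rho|\nabla\vartheta|^2\le C.\tag{5.10}$$

*Step 2: Estimates in the pure phase.* Equation (5.9) and the identity $XP-Yz=mP$ form a linear system for $X\rho,Y\rho$. Its determinant is $-(a\cos^2\vartheta+\sin^2\vartheta)$. Thus
$$|\nabla\rho|\le C(1+\rho^2+\rho|\nabla\vartheta|)\quad\text{in }G.\tag{5.11}$$
Integration by parts, (5.10), and (5.11) give
$$\int_G\varphi\rho^3=-\int_G(W-W_k)\operatorname{div}(\varphi\rho\nabla W)\le C+C\gamma_0\int_G\varphi\rho^3 .$$
The constant multiplying $\gamma_0$ does not depend on $\varphi$. For small $\gamma_0$ we conclude that
$$\int_G\varphi\rho^3\le C.\tag{5.12}$$
The field $azX+PY$ has divergence $2maz-U$, and its normal component on $\Sigma$ is $\rho$. Therefore
$$\int_\Sigma\varphi\rho\le C.\tag{5.13}$$

*Step 3: The length.* It remains to control the part of $\Sigma$ where $\rho$ is small. Introduce the fields
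$$\mathbf F=\big((X-4m)(a\rho)\big)X+(Y\rho)Y,\qquad\mathbf T=(Y\vartheta)X-(X\vartheta)Y .$$
We have $\operatorname{div}\mathbf F=\mathcal M\rho$, and $\operatorname{div}\mathbf T=0$ where $\rho>0$. Since $a=1$ on $\Sigma$, equation (5.9) yields
$$(\mathbf F+\rho\mathbf T)\cdot n=X(az)+YP-4maz=-U-maz\quad\text{on }\Sigma.\tag{5.14}$$

For a small constant $\xi_0>0$, put
$$\xi=\frac{|W-W_k|}{\rho^2},\qquad\chi=\Big(1-\frac\xi{\xi_0}\Big)_+,\qquad G_0=G\cap\{\xi<\xi_0\}.$$
Then $\chi=1$ on $\Sigma$. Since $k$ is a regular value, $\chi$ vanishes near the zeros of $\rho$. Define the finite quantities
$$\mathsf L=\int_\Sigma\varphi,\qquad\mathsf A=\int_{G_0}\frac\varphi\rho .$$
By (5.10) and the Cauchy–Schwarz inequality,
$$\int_{G_0}\varphi|\nabla\vartheta|\le C\mathsf A^{1/2}.\tag{5.15}$$

Apply the divergence theorem in $G$ to $\varphi(\mathbf F+\chi\rho\mathbf T)$. This field is smooth near $\Sigma$ in $\overline G$, and its divergence is a measure. The contribution of $\varphi\mathbf F$ is bounded, by Step 1 and (5.11).

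For the other part, we use $\rho\nabla\xi=\pm n-2\xi\nabla\rho$, where the sign is constant in $G$. Together with (5.11), it gives
$$|\operatorname{div}(\varphi\chi\rho\mathbf T)|\le|\nabla\varphi|\rho|\nabla\vartheta|+C(\xi_0)\,\varphi\,\big(|\nabla\vartheta|+\rho^3+\rho|\nabla\vartheta|^2\big)\mathbf 1_{G_0}.$$
As $U\ge1/C$, estimates (5.10) and (5.12)–(5.15) imply
$$\mathsf L\le C(\xi_0)(1+\mathsf A^{1/2}).\tag{5.16}$$

Finally, (5.11) shows that in $G_0$
$$\Big|\operatorname{div}(\chi n)\pm\frac1{\xi_0\rho}\Big|\le C\Big(\frac1\rho+\rho+|\nabla\vartheta|\Big),$$
with $C$ independent of $\xi_0$. The divergence theorem for $\varphi\chi n$ gives
$$(1/\xi_0-C)\,\mathsf A\le\mathsf L+C(1+\mathsf A^{1/2}).$$
Fix $\xi_0$ so that $1/\xi_0-C\ge1$. Together with (5.16), this bounds $\mathsf A$, and then $\mathsf L$. ∎

The last lemma concerns the limit. From here on, $q,\nu,\tau,\alpha$ refer to $\bar u$, and $f$ is the original source. By Lemma 5.1, $\hat\sigma$ and the locally defined angle $\alpha$ are in $H^1$ near $K$.

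**Lemma 5.4.** *For almost every $t$, on every open arc of $\{\bar u=t\}$ contained in $K$,*
$$\partial_\tau(\alpha_\nu/q)=(f^2-f_\nu)/q>0$$
*in the sense of distributions. In particular, for almost every $t$, no closed curve of $\{\bar u=t\}$ is contained in $K$.*

*Proof.* We have $\nabla|\hat\sigma|=0$ a.e. in $K$, and therefore $\alpha_\tau+f=0$ a.e. in $K$. Let $\psi$ be Lipschitz and supported in a small ball near $K$. The identities $\operatorname{curl}\nabla\alpha=0$ and $\operatorname{div}(f\nu)=f_\nu+f\alpha_\tau$ give
$$\int\big((\alpha_\tau+f)\psi_\nu-\alpha_\nu\psi_\tau+(f_\nu+f\alpha_\tau)\psi\big)\,dx=0 .$$
Take $\psi=\varphi(x)\eta(\bar u)$ and use the coarea formula. The function $j(t)=\int_{\{\bar u=t\}}(\alpha_\tau+f)\varphi\,d\mathcal H^1$ belongs to $W^{1,1}$, and
$$j'(t)=\int_{\{\bar u=t\}}\big((\alpha_\tau+f)\varphi_\nu-\alpha_\nu\varphi_\tau+(f_\nu+f\alpha_\tau)\varphi\big)\frac{d\mathcal H^1}q .$$
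For almost every $t$ such that $\operatorname{supp}\varphi\cap\{\bar u=t\}\subset K$, we have $j(t)=0$, and hence $j'(t)=0$. This is the asserted equation tested with $\varphi$. It remains to let $\varphi$ range over a countable family which is dense in $C_c^1$ of each small rational ball. Positivity is condition (3.1). ∎

*Proof of Theorem 3.1.* For uniqueness we argue along level lines, as in [2], [13], [17]. Let $v$ be another minimizer of (2.1). The gradient of $v-\bar u$ is bounded, is parallel to $\nabla\bar u$, and vanishes outside $K$. In the charts described above, $v-\bar u$ depends only on $\bar u$. Hence, for $x_0\in K$, we have $v-\bar u=h(\bar u)$ in a tubular neighborhood of $\Gamma(x_0)$, with $h$ Lipschitz.

If the level line $\{\bar u=t\}$ in this neighborhood leaves $K$, then $h$ is constant near $t$. When $\Gamma(x_0)$ is a point or an arc, this happens for all $t$ near $\bar u(x_0)$. When it is a closed curve, it happens for almost all such $t$, by Lemma 5.4. So $v-\bar u$ is locally constant in $\Omega$, and therefore zero. By (2.2), problem (1.1) has a unique solution, and $\hat u=\bar u$.

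Lemma 5.2 gives $\nabla\hat u\in BV_{loc}(\Omega)^2$. Since $\hat\theta$ is a Lipschitz function of $\nabla\hat u$, statement 1 follows.

Let $x_0\in K$, and take $O,\gamma_0$ from Lemma 5.3. Let $\gamma\in(0,\gamma_0)$ be such that $\{|\hat\sigma|=1+\gamma\}$ is a null set. Choose regular values $k_\varepsilon$ of $|\nabla u_\varepsilon|$ with $g_\varepsilon(k_\varepsilon)\to1+\gamma$. The sets $\{|\nabla u_\varepsilon|>k_\varepsilon\}$ converge in measure in $O$ to $\{|\hat\sigma|>1+\gamma\}$. By lower semicontinuity, this set has perimeter at most $C$ in $O$, with $C$ independent of $\gamma$. Letting $\gamma\to0$, we get the same bound for $\{|\hat\sigma|>1\}$. The set $\{|\hat\sigma|<1\}$ is treated in the same way. Their characteristic functions are locally constant outside $K$. Hence both sets, and also $K$, have locally finite perimeter in $\Omega$.

It remains to show that $0<\hat\theta<1$ a.e. in $K$. Slice $K$ in one of the bi-Lipschitz charts. For almost every $t$, the set $K\cap\{\hat u=t\}$ agrees, up to a set of length zero, with a finite union of arcs. Since $K$ is closed, it contains these arcs. By Lemma 5.4, $\alpha_\nu/q$ is strictly increasing on each of them. Thus $\alpha_\nu\ne0$ a.e. in $K$.

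The approximate differential of the $BV$ field $\nabla\hat u=q\nu$ is symmetric, so the approximate derivatives satisfy $q_\tau=q\alpha_\nu$ a.e. The approximate gradient of $q$ vanishes a.e. on $\{q=1\}\cup\{q=1+c\}$. Consequently this set meets $K$ in a null set. By (2.2), statements 2 and 3 follow. ∎

*Proof of Theorem 3.2.* The global bounds of Lemmas 5.1 and 5.2 pass to the limit $\bar u=\hat u$. Together with (2.2), they give (2.3). ∎

## 6. Examples

*Example 6.1 (equality in (3.1)).* Let $\Omega$ be the disc of radius $2$, and put $r=|x|$. Choose a smooth function $G(r)$ which is linear near $0$, is strictly increasing on $[0,1]$, and satisfies
$$G(r)=1+\sum_{k\ge1}(-1)^k\varphi_k(r)\qquad\text{for }r\ge1.$$
Here $\varphi_k\ge0$ is smooth, and is positive exactly on $(1+\frac1{k+1},1+\frac1k)$. Take the $\varphi_k$ so small that the series converges in $C^\infty$ and $f=G'+G/r$ is positive. Then $f$ is smooth. Define
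$$\hat\theta=\mathbf 1_{\{G>1\}},\qquad\hat u(x)=\int_{|x|}^2(1+c\hat\theta)\,G^{1/(p-1)}\,dr,\qquad\kappa=\int_\Omega\hat\theta\,dx .$$

By Proposition 2.1, this pair solves (1.1), with $\mu=1$ and $\hat\sigma=-G(r)x/r$. The set $K$ consists of the circles $r=1$ and $r=1+1/k$, $k\ge2$. It is a null set, so the solution is unique. On $K$ we have $G'=G''=0$, and hence
$$\hat\sigma\cdot\nabla f=r^{-2}=f^2.$$
The function $\hat\theta$ jumps across infinitely many circles of radius greater than $1$. Thus $\hat\theta\notin BV_{loc}(\Omega)$, and neither pure phase has locally finite perimeter.

*Example 6.2 (no estimate in small balls).* Take $\mu=1$ and $f=1$. Let $h$ be any Lipschitz function with $1\le h'\le1+c/2$, and put
$$u(x)=h\Big(\sqrt{1-x_1^2}-x_2\Big).$$
For small $|x_1|$ we have $1\le|\nabla u|\le1+c$. Hence $DF(\nabla u)=-(x_1,\sqrt{1-x_1^2})$, which has divergence $-1$. So $u$ is a local minimizer of (2.1) with analytic flux, although $h'$ need not have bounded variation. The regularity in Theorem 3.1 therefore depends on following the level lines beyond a small neighborhood of the point.
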